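# NORMALIZED ACCELERATION FROM A RANDOM START

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weight-normalized methods admit accelerated, noise-robust rates in $\ell_p$ and Schatten-$p$ geometries. The known guarantee requires star-convexity and co-coercivity, and at a generic initialization its distance parameter can be polynomial in the dimension. We remove co-coercivity and let the star-convexity constant vanish with the alignment between the iterate and the solution. For every finite $p\ge2$ and every Hölder exponent, we recover the accelerated rate at a cost logarithmic in the initial alignment. Under symmetric heavy-tailed noise, a random start in dimension $d$ therefore costs a single factor $\log d$. For skewed noise we quantify the additional cost and show that it must be polynomial in $d$. The main tool is a Gaussian sketch of the trajectory that converts a loss of alignment into a better starting point.

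## 1 INTRODUCTION

Anonymous (2027, Thm. 5.4) shows that NorSODA minimizes a scale-invariant objective at the rate

$$O\Big(\frac{LR_p^{1+\nu}}{n^{\kappa}}+\frac{\sigma R_p}{n^{1/p}}\Big),\qquad \kappa=\frac{1+(p+1)\nu}{p}.\tag{1}$$

Here $\nu$ is the Hölder exponent, and $R_p$ is the distance to a minimizer about which the objective is star-convex. Co-coercivity between consecutive iterates is also assumed.

One would like $R_p$ to be of the order of the sphere's radius. However, star-convexity may hold only for a minimizer scaled far beyond the sphere. Example 3.1 gives a simple objective on $\ell_p^d$ that forces $R_p\gtrsim_p d^{1-1/p}$. This leads to our question:

*Does noise-robust acceleration in $p$-norms survive a start that is almost orthogonal to the solution?*

**Contributions** We work on a single unit sphere. Let $c_0$ be the initial alignment and $\Lambda=\log(2/c_0)$.

- We prove the rate
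$$O\Big(L\big(\tfrac{\Lambda}{n}\big)^{\kappa}+\big(\sigma+\tfrac{\varsigma}{c_0}\big)\big(\tfrac{\Lambda}{n}\big)^{1/p}\Big)\tag{2}$$
under a weakening of star-convexity and without co-coercivity (Theorem 5.4). The skewness $\varsigma\le\sigma$ is zero for symmetric noise. In that case the polynomial dimension dependence of (1) on Example 3.1 becomes logarithmic in both terms.
- For $p>2$, averaging can destroy alignment, and the algorithm cannot observe this. We give a procedure that either halves a bound on the optimality gap or multiplies the alignment by a large factor (Lemma 5.3).
- We prove that the term $\varsigma/c_0$ is necessary up to the logarithm (Proposition 6.1). A known lower bound shows that the first term of (2) is optimal for $p=2$, $\nu=1$.

## 2 RELATED WORK

**Acceleration beyond convexity** The rate (1) extends the convex analysis of Pethick (2026). Its exponent $\kappa$ is optimal for convex problems (Guzmán & Nemirovski, 2015). Star-convexity with a fixed constant $\gamma$, called quasar-convexity, permits acceleration by line search (Hinder et al., 2020) or randomization (Wang & Wibisono, 2023). Lezane et al. (2024) cover $p$-norms with an exact oracle. These bounds are polynomial in $1/\gamma$, and $\gamma=O_p(c_0)$ in Example 3.1.

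**Random initialization** Logarithmic dependence on the initial alignment is classical for the Lanczos method (Kuczyński & Woźniakowski, 1992). Recent noisy and streaming results also concern eigenvectors (Aguié et al., 2026; Gu et al., 2026). Our assumption is modelled on the alignment-dependent inequality that Alimisis et al. (2021) prove for the Rayleigh quotient. Alimisis et al. (2024) use such an inequality to accelerate from a warm start. Wang et al. (2026) study gradient alignment on the Euclidean sphere. Our focus is on nonlinear objectives with non-Euclidean geometry and noise.

**Online conversions** Learning the update with an online algorithm and querying at a random point is due to Cutkosky et al. (2023). Exponential step lengths appear in Zhang & Cutkosky (2024) and in the continuized acceleration of Even et al. (2021). Our damping term resembles that of Alvarez et al. (2002), applied to the norm instead of the objective. The sketch uses classical dyadic chaining, and the final selection follows the elimination idea of Even-Dar et al. (2006).

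## 3 PRELIMINARIES

Fix $p\in[2,\infty)$ and $q=p/(p-1)$. Let $\mathcal X$ be a space of vectors or matrices of dimension $d\ge2$, with the $\ell_p$, Schatten-$p$ or Euclidean norm. Write $\mathcal S$ for its unit sphere. A sphere of radius $\rho$ is handled by rescaling, which replaces $L,\sigma$ by $L\rho^{1+\nu},\sigma\rho$. Constants $C,C_0,C_1$ depend only on $p$.

**Assumption 3.1** (Scale invariance). *The objective $f$ is $C^1$ on $\mathcal X\setminus\{0\}$, and $f(ax)=f(x)$ for all $a>0$.*

Differentiating in $a$ gives $\langle\nabla f(x),x\rangle=0$. Fix a minimizer $x^\star\in\mathcal S$ and define

$$\mathsf N(x)=\frac{x}{\|x\|},\qquad J(x)=\nabla\|x\|,\qquad \Delta(x)=f(x)-f(x^\star),\qquad c(x)=\langle J(x),x^\star\rangle.$$

We call $c(x)\in[-1,1]$ the *alignment*. In Euclidean space it is the cosine of the angle to $x^\star$.

**Assumption 3.2** (Aligned star-convexity). *For $x\in\mathcal S$ with $c(x)>0$,*

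$$c(x)\,\Delta(x)\le\langle\nabla f(x),x-x^\star\rangle=-\langle\nabla f(x),x^\star\rangle.$$

Star-convexity is the stronger inequality with $1$ in place of $c(x)$. We assume no such inequality where $c(x)\le0$, and we use this one only at query points.

**Example 3.1.** Let $F$ be convex, $C^1$, and minimized along the whole ray $\{tx^\star:t\ge0\}$. Set $f=F\circ\mathsf N$. On $\mathcal S$, convexity gives $\Delta(x)\le\langle\nabla F(x),x-tx^\star\rangle$ for all $t\ge0$. Hence $\langle\nabla F(x),x\rangle\ge\Delta(x)$ and $\langle\nabla F(x),x^\star\rangle\le0$. Since

$$\nabla f(x)=\nabla F(x)-\langle\nabla F(x),x\rangle J(x),$$

Assumption 3.2 holds. This covers Rayleigh quotients in the Euclidean norm and null-space problems in all our norms.

For a concrete case in $\ell_p^d$, take $F(x)=\sum_{i\ge2}|x_i|^p$ and $x^\star=e_1$. Then $-\langle\nabla f(x),x^\star\rangle=p\,c(x)\Delta(x)$. The start $x^0=d^{-1/p}\mathbf 1$ has alignment $d^{-1/q}$. Star-convexity at $x^0$ about the minimizer $te_1$ thus requires $t\ge d^{1/q}/p$. Every multiple of $x^0$ is at distance at least $t/2$ from $te_1$, so $R_p\ge d^{1/q}/(2p)$ in (1).

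> **Insight 3.1.** Scale invariance provides a ray of minimizers. Assumption 3.2 compares $x$ with $x^\star/c(x)$, the point where that ray meets the tangent plane at $x$.

**Limitations** We treat one normalized group, with the normalization matched to the geometry. Anonymous (2027) also allows several groups and unnormalized groups, assumes regularity only along the iterates, and bounds the last iterate in expectation. Our bound holds in probability, and the final selection generally uses noisy loss values. When $R_p\ll1$, (1) is sharper. Our constants are dimension-free but far too large for practical use.

**Algorithmic primitives** Let $\mathrm{lmo}(\theta)=\arg\min_{\|x\|\le1}\langle\theta,x\rangle$, so that $J(\mathrm{lmo}(-\theta))=\theta/\|\theta\|_*$. We use the Clarkson–McCarthy inequalities (McCarthy, 1967),

$$\|a+b\|^p+\|a-b\|^p\le2^{p-1}(\|a\|^p+\|b\|^p),\tag{3}$$

$$\|a+b\|_*^q+\|a-b\|_*^q\le2(\|a\|_*^q+\|b\|_*^q).\tag{4}$$

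The $(p-1)$-smoothness of $\frac12\|\cdot\|^2$ (Ball et al., 1994) gives

$$\|J(x)-J(y)\|_*\le p\|x-y\|\qquad(x,y\in\mathcal S).\tag{5}$$

All three inequalities are elementary for the Euclidean norm. Finally, for $x\in\mathcal S$, define the normalized step

$$\Phi_t(x,z)=\mathsf N(x+\tau(t)z),\qquad \tau'=\|x+\tau z\|,\quad\tau(0)=0.$$

Evaluating it requires no oracle call.

## 4 WARMUP: WEIGHT NORMALIZED MIRROR DESCENT

Subtracting a gradient from $J(x)$ multiplies its pairing with $x^\star$ by a factor of at least one. This gives a logarithmic bound, by the argument used for modified and $p$-norm perceptrons (Blum et al., 1998; Grove et al., 2001).

**Proposition 4.1.** *Suppose Assumptions 3.1 and 3.2 hold, $\|\nabla f\|_*\le G$ on $\mathcal S$, $c(x^0)>0$ and $0<\epsilon\le8G$. With $\gamma=\epsilon^{p-1}/(8G)^p$, the iteration*

$$x^{k+1}=\mathrm{lmo}\big(\gamma\nabla f(x^k)-J(x^k)\big)$$

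*reaches $\Delta\le\epsilon$ within $1+4(8G/\epsilon)^p\log(1/c(x^0))$ steps.*

Accelerated methods average in the primal space, where the region $\{c>0\}$ need not be convex. In $\ell_p^3$ with $p>2$, take $x^\star\propto(1,1,1)$ and $\frac12<t<2^{-1/(p-1)}$. The three cyclic shifts of $(1,-t,-t)$ all have positive alignment, yet their average normalizes to $-x^\star$. Noise along $x^\star$ can erase a small alignment as well. The next section handles both effects.

## 5 ACCELERATION AND ALIGNMENT AMPLIFICATION

### 5.1 METHOD

A *block* has a radius $r\le\frac14$, a total weight $T>0$, a regularization level $\alpha>0$ and $K$ steps. Let $h(z)=\alpha\|z\|^p/r^p$ for $\|z\|\le r$, and $h(z)=\infty$ otherwise. Starting from $x^0\in\mathcal S$ and $m^0=z^0=0$, iterate

$$\begin{aligned}
y^k&=\Phi_{t_k}(x^k,z^k),\\
m^{k+1}&=m^k+\tfrac1K g^k+\tfrac1T\big(J(y^k)-J(x^k)\big),\\
z^{k+1}&=\arg\min_z\{\langle m^{k+1},z\rangle+h(z)\},\\
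x^{k+1}&=\mathsf N\big(y^k+\tfrac1K(z^{k+1}-z^k)\big).
\end{aligned}\tag{6}$$

The $t_k$ are independent exponential variables with mean $1/K$, and $g^k$ is a stochastic gradient at $y^k$. The *residual* of the block is

$$e=J(x^K)-J(x^0)+\frac TK\sum_{k<K}g^k.\tag{7}$$

If $e$ is small, the net effect of the block is close to a mirror descent step. The damping term in $m^{k+1}$ is what makes $e$ small.

### 5.2 ONLINE-TO-BATCH

**Assumption 5.1** (Hölder upper bound). *There are $\nu\in(0,1]$ and $L>0$ such that, for $y\in\mathcal S$ and $u\ne-y$,*

$$f(y+u)\le f(y)+\langle\nabla f(y),u\rangle+L\|u\|^{1+\nu}.$$

Hölder continuity of $\nabla f$ on $\mathcal S$ suffices (Appendix A). Taking $y=x^\star$ shows that $\Delta\le4L$.

**Assumption 5.2** (Heavy-tailed oracle). *A call at $y\in\mathcal S$ returns a fresh unbiased sample $(\hat f,g)$ of $(f(y),\nabla f(y))$, whose law depends only on $y$. With $\xi=g-\nabla f(y)$,*

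$$\mathbb E\|\xi\|_*^q\le\sigma^q,\qquad \mathbb E|\hat f-f(y)|^q\le\sigma^q.$$

Let $\mathrm{clip}_t$ be the projection onto $[-t,t]$. The *skewness* $\varsigma$ is the smallest nonnegative number such that

$$\big|\mathbb E\,\mathrm{clip}_t\langle\xi,x^\star\rangle\big|\le\varsigma^qt^{1-q}\qquad\text{for all }y\in\mathcal S,\ t>0.\tag{8}$$

This adds no assumption, since unbiasedness gives $\varsigma^q\le\sup_y\mathbb E|\langle\xi,x^\star\rangle|^q\le\sigma^q$. Symmetric noise has $\varsigma=0$, however anisotropic or state-dependent it is.

**Lemma 5.1** (Damped conversion). *Suppose Assumptions 3.1, 5.1 and 5.2 hold. There is $C_0\ge1$ such that, if*

$$K\ge C_0\Big[\Big(\frac{Lr^{1+\nu}}{\alpha}\Big)^{1/\kappa}+\Big(\frac{r\sigma}{\alpha}\Big)^p+\Big(\frac{r^2}{T\alpha}\Big)^p\Big],$$

*then*

$$\frac rT\,\mathbb E\|e\|_*\le f(x^0)-\mathbb Ef(x^K)+3\alpha.$$

The lemma uses no convexity. Forcing the residual below $c_0$ through this bound would still cost a power of $1/c_0$. We instead make it a small constant. A vector of small norm can cancel the current alignment only if its own direction is much better aligned with $\pm x^\star$, and we will recover that direction.

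### 5.3 ACCELERATION

We do not know when a cancellation happens, so we summarize a whole path in one vector. Let $\Gamma$ be a polygonal path in $\mathcal X^*$, parametrized on $[0,1]$ at constant speed. With independent standard Gaussians $\zeta_{jl}$, set

$$\mathsf{Sk}(\Gamma)=\sum_{j\ge0}2^{j/(2p)}\sum_{l=1}^{2^j}\zeta_{jl}\Big(\Gamma\big(\tfrac{l}{2^j}\big)-\Gamma\big(\tfrac{l-1}{2^j}\big)\Big).$$

This is a Gaussian linear combination of the finitely many edges of $\Gamma$.

**Lemma 5.2** (Path sketch). *For every $v\in\mathcal X$,*

$$\big(\mathbb E\|\mathsf{Sk}(\Gamma)\|_*^q\big)^{1/q}\le C\,\mathrm{length}(\Gamma),\qquad \max_t\langle\Gamma(t)-\Gamma(0),v\rangle^2\le C\,\mathrm{Var}\langle\mathsf{Sk}(\Gamma),v\rangle.$$

**Stages** The procedure $\mathsf{Stage}(x,D,\eta,B)$, for $0<\eta\le\frac14$, runs $M$ consecutive blocks from $x$ with

$$M=\lceil\eta^{-12p}\rceil,\quad K=\lceil C_0\eta^{-12p}(1+B)\rceil,\quad r=\frac{\eta^{-8}}M,\quad T=\frac{\eta^{-4}}{MD},\quad\alpha=\frac DM.$$

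Let $y_1,\dots,y_{MK}$ be the query points and $x^{\rm end}$ the final iterate. Let $\Gamma_0$ join the partial sums of the residuals, starting at $0$. For each block $b$, let $\Gamma_b$ join its points $J(x^0),J(y^0),J(x^1),\dots,J(x^K)$.

At every $y_j$, draw $P=\lceil\eta^{-2}\rceil$ further independent pairs of gradients $g'_{jl},g''_{jl}$. The stage returns a uniformly chosen query point $x'$ and the dual vector

$$S=\sum_{b=0}^M\mathsf{Sk}(\Gamma_b)+\frac TK\sum_{j,l}\zeta'_{jl}(g'_{jl}-g''_{jl})+\eta^4\zeta\,J(x^{\rm end}).\tag{9}$$

All Gaussian coefficients are independent and standard. The cost is $(2P+1)MK\le C\eta^{-25p}(1+B)$ gradients.

**Lemma 5.3** (Halve or amplify). *Suppose Assumptions 3.1, 3.2, 5.1 and 5.2 hold. Let $\Delta(x)\le D$, $c(x)>0$ and*

$$B\ge(L/D)^{1/\kappa}+\big((\sigma+\varsigma/c(x))/D\big)^p.$$

*With probability at least $1-C_1\eta$, at least one of the following holds:*

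*(a) $\Delta(x')\le D/2$ and $c(x')\ge(1-\eta)c(x)$;*

*(b) $|\langle S,x^\star\rangle|>\eta^{-1}c(x)\|S\|_*$.*

**Rounds** Fix $\epsilon>0$ and $B\ge1$. Choose a constant $\eta_0\in(0,\frac14]$ with $2C_1\eta_0+\sqrt{2\eta_0}\le\frac19$, and let $j_*=\lceil2\log_2B\rceil+2$. A round from $x$ has two steps.

1. From each of $+x$ and $-x$, run $\mathsf{Stage}(\cdot,\,2^j\epsilon,\,\eta_0j^{-2},\,2^{-j/2}B)$ for $j=j_*,\dots,1$, feeding each output point to the next stage. Record the two final points as candidates. Call the returned dual vectors $S_j^\pm$.
2. With independent $U_0,U_j^\pm$ uniform on $[-1,1]$, and with $0/0=0$, form
$$\theta=U_0J(x)+\sum_{j,\pm}\frac{U_j^\pm}{j^2}\frac{S_j^\pm}{\|S_j^\pm\|_*}.$$
The next round starts at $\mathrm{lmo}(-\theta)$.

The method runs $\lceil\log_2(2/c_0)\rceil$ rounds from $x^0$, and repeats this independently $\lceil\log_2(2/\delta)\rceil$ times. It never needs to know which alternative of Lemma 5.3 occurred.

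**Theorem 5.4** (Acceleration from small alignment). *Suppose Assumptions 3.1, 3.2, 5.1 and 5.2 hold. Let $|c(x^0)|\ge c_0>0$, $\Lambda=\log(2/c_0)$, $\delta\in(0,1)$ and*

$$B\ge1+\Big(\frac L\epsilon\Big)^{1/\kappa}+\Big(\frac{\sigma+8\varsigma/c_0}{\epsilon}\Big)^p.$$

*(i) The method uses $O_p(B\Lambda\log\frac2\delta)$ stochastic gradients, all on $\mathcal S$. With probability at least $1-\delta/2$, one of its $O(\Lambda\log\frac2\delta)$ candidates has gap at most $\epsilon$.*

*(ii) A further $O_p(B\Lambda\log^2\frac2\delta)$ loss samples select a point $\hat x$ with $\Delta(\hat x)\le2\epsilon$, with overall probability at least $1-\delta$.*

*In particular, for fixed $\delta$ and a total budget of $n\gtrsim_{p,\delta}\Lambda$ calls, with probability at least $1-\delta$,*

$$f(\hat x)-f(x^\star)=O_{p,\delta}\Big(L\big(\tfrac\Lambda n\big)^{\kappa}+\big(\sigma+\tfrac{\varsigma}{c_0}\big)\big(\tfrac\Lambda n\big)^{1/p}\Big).$$

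*Remark 5.5* (Random start). Take $x^0=\mathrm{lmo}(\zeta)$ with $\zeta$ standard Gaussian. Since $\|x^\star\|_2\ge1$ and $\mathbb E\|\zeta\|_*\le d$, we have $|c(x^0)|\ge\delta^2/d$ with probability at least $1-2\delta$. For symmetric noise the complexity is therefore

$$O_{p,\delta}\Big(\big[(L/\epsilon)^{1/\kappa}+(\sigma/\epsilon)^p\big]\log d\Big).$$

For a start with $c_0=\Omega(1)$, the theorem gives (1) with $R_p$ replaced by the radius, for arbitrary skewness.

*Remark 5.6* (No loss values). Suppose $f$ is even and $\varsigma=0$. For a small enough constant $\eta_0$, the "$+$" candidate of a uniformly random round has gap at most $\epsilon$ with probability at least $0.9$.

## 6 LOWER BOUNDS

Both bounds in this section use the Euclidean norm, where a random start has $c_0\asymp d^{-1/2}$.

**The logarithm** Simchowitz et al. (2018, Main Theorem) prove the following. For $\gamma\in(0,\frac12]$ and $d\ge\mathrm{poly}(1/\gamma)$, a randomized algorithm needs $\Omega(\log d/\sqrt\gamma)$ matrix-vector products to find, with constant probability, a unit $v$ with $v^\top(A^2)^{1/2}v\ge(1-\gamma/12)\|A\|_{\rm op}$. Their matrices have $\lambda_{\max}(A)=\|A\|_{\rm op}=\Theta(1)$ with high probability.

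One product simulates an exact oracle call to $f(x)=-x^\top Ax/\|x\|^2$, which satisfies our assumptions with $L=O(1)$. Since $A\preceq(A^2)^{1/2}$, reaching gap $\epsilon\asymp\gamma$ takes $\Omega(\sqrt{L/\epsilon}\log d)$ calls. This matches Remark 5.5 for $p=2$, $\nu=1$, $\sigma=0$.

**Skewness** Moment bounds alone do not permit a logarithmic dimension dependence.

**Proposition 6.1.** *Let $d\ge6$ and $\sigma,\epsilon>0$. For every randomized algorithm making at most*

$$\frac14\Big(\frac{\sigma\sqrt{d/p}}{16\epsilon}\Big)^p$$

*calls, there is an instance of our four assumptions, with $\nu=1$ and $L=O(\epsilon)$, on which the output has gap above $\epsilon$ with probability at least $\frac12$.*

## 7 CONCLUSION

On a $p$-norm sphere, noise-robust acceleration needs neither co-coercivity nor a uniform star-convexity constant. Under symmetric noise, poor initial alignment costs only a logarithm, because errors that erase alignment also reveal a better direction. We have not shown that the multiplicative logarithm is necessary for $p>2$. Extending the argument to several coupled groups, and finding a single-loop method with practical constants, also remain open.

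## A GEOMETRY OF THE SPHERE

**Uniform convexity and type.** Let $\varphi=\|\cdot\|^p$. Combining (3) with $\varphi(\frac{a+b}2)\ge\varphi(b)+\frac12\langle\nabla\varphi(b),a-b\rangle$ gives

$$\varphi(a)-\varphi(b)-\langle\nabla\varphi(b),a-b\rangle\ge\mu\|a-b\|^p,\qquad\mu=2^{1-p}.\tag{10}$$

By induction from (4), independent symmetric dual vectors satisfy

$$\mathbb E\Big\|\sum_iZ_i\Big\|_*^q\le\sum_i\mathbb E\|Z_i\|_*^q.\tag{11}$$

We also use $\|\mathsf N(y+u)-y\|\le2\|u\|$ for $y\in\mathcal S$.

**The normalized step.** The equation for $\tau$ is globally Lipschitz, and $\|x+\tau(t)z\|\ge e^{-t\|z\|}$. Hence $y(t)=\Phi_t(x,z)$ exists for all $t\ge0$. Differentiation gives $y'=z-\langle J(y),z\rangle y$. Consequently,

$$\|y(t)-x\|\le2t\|z\|,\qquad\frac{d}{dt}f(y(t))=\langle\nabla f(y(t)),z\rangle,\qquad\langle J(y(t))-J(x),z\rangle\ge0.\tag{12}$$

The last inequality holds because $J(y(t))=J(x+\tau(t)z)$ and $J$ is the gradient of a convex function.

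**A sufficient condition for Assumption 5.1.** Suppose $\nabla f$ is $\nu$-Hölder on $\mathcal S$ with constant $H$. It vanishes at $x^\star$, so $\|\nabla f\|_*\le2H$ on $\mathcal S$. For $\|u\|\le\frac12$, the identity $\nabla f(v)=\nabla f(\mathsf N(v))/\|v\|$ gives

$$\|\nabla f(y+u)-\nabla f(y)\|_*\le4H\|u\|+H(2\|u\|)^\nu\le6H\|u\|^\nu.$$

Integrating proves the required bound for these $u$. Any two points of $\mathcal S$ are joined by an arc of length $O(1)$ in a planar section, so $f$ has oscillation $O(H)$. This covers $\|u\|>\frac12$, and $L=O(H)$ suffices.

## B WEIGHT-NORMALIZED MIRROR DESCENT

*Proof of Proposition 4.1.* Write $x=x^k$, $g=\nabla f(x)$ and $u=\gamma\epsilon=(\epsilon/8G)^p\le1$. We have $\|J(x)+\gamma g\|_*\ge\langle J(x)+\gamma g,x\rangle=1$. Then (4) gives

$$\|J(x)-\gamma g\|_*^q\le1+2(\gamma G)^q\le1+u/4.$$

If $c(x)>0$ and $\Delta(x)>\epsilon$, Assumption 3.2 yields

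$$c(x^{k+1})\ge\frac{1+u}{1+u/4}\,c(x)\ge e^{u/4}c(x).$$

Since $c\le1$, this can happen at most $4u^{-1}\log(1/c(x^0))$ times in a row. □

## C ACCELERATION FROM SMALL ALIGNMENT

### C.1 ONLINE-TO-BATCH

*Proof of Lemma 5.1.* Put $d^k=z^{k+1}-z^k$ and $s_k=\|d^k\|/r$. Let $H_k=h^*(-m^k)$, where $h^*$ is the Fenchel conjugate. Since $-m^k\in\partial h(z^k)$, inequality (10) gives

$$\begin{aligned}
H_{k+1}-H_k&=-\langle m^{k+1}-m^k,z^{k+1}\rangle-\big[h(z^{k+1})-h(z^k)+\langle m^k,d^k\rangle\big]\\
&\le-\langle m^{k+1}-m^k,z^{k+1}\rangle-\mu\alpha s_k^p.
\end{aligned}$$

Scale invariance and Assumption 5.1 give

$$f(x^{k+1})\le f(y^k)+\tfrac1K\langle\nabla f(y^k),d^k\rangle+L(rs_k/K)^{1+\nu}.$$

From (5) and (12),

$$-\langle J(y^k)-J(x^k),z^{k+1}\rangle\le2pr^2t_ks_k,\qquad\|J(x^{k+1})-J(y^k)\|_*\le2prs_k/K.$$

Set $Z_k=\|\xi^k\|_*+2p\frac rT(1+Kt_k)$. Combining the bounds above,

$$\begin{aligned}
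&f(x^{k+1})-f(x^k)+H_{k+1}-H_k+\tfrac rT\|J(x^{k+1})-J(y^k)\|_*\\
&\quad\le\Big[f(y^k)-f(x^k)-\tfrac1K\langle g^k,z^k\rangle\Big]+\tfrac rKZ_ks_k+L\big(\tfrac{rs_k}K\big)^{1+\nu}-\mu\alpha s_k^p.
\end{aligned}\tag{13}$$

If $t$ is exponential with mean $1/K$ and $\phi'$ is bounded, then $\mathbb E\phi(t)-\phi(0)=\frac1K\mathbb E\phi'(t)$. By (12) and unbiasedness, the bracket in (13) therefore has mean zero.

Young's inequality gives

$$\tfrac rKZ_ks_k-\tfrac\mu2\alpha s_k^p\le C\alpha\big(rZ_k/(K\alpha)\big)^q.$$

The expectations of these terms sum to at most $C\alpha K^{1-q}\big(r(\sigma+r/T)/\alpha\big)^q$. This is at most $\alpha$ when $C_0$ is large.

Considering $s\le K^{-1/p}$ and $s>K^{-1/p}$ separately shows that $s^{1+\nu}\le K^{1-(1+\nu)/p}(s^p+1/K)$. Hence

$$L(rs_k/K)^{1+\nu}\le Lr^{1+\nu}K^{-\kappa}(s_k^p+1/K)\le\tfrac\mu2\alpha(s_k^p+1/K).$$

The required $C_0$ depends only on $p$, because $1/p\le\kappa\le2$.

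The expected right sides of (13) thus sum to at most $2\alpha$. On the left, $H_0=0$ and $H_K\ge r\|m^K\|_*-\alpha$. The claim follows from

$$e=Tm^K+\sum_{k<K}\big(J(x^{k+1})-J(y^k)\big).\qquad\square$$

### C.2 SKETCHING PATHS AND NOISE

*Proof of Lemma 5.2.* Let $\ell=\mathrm{length}(\Gamma)$. By (11), level $j$ of the series has $L^q$ norm at most

$$2^{j/(2p)}\big(2^j(\ell2^{-j})^q\big)^{1/q}=\ell\,2^{-j/(2p)}.$$

Summing over $j$ proves convergence and the first bound.

Let $a_{jl}$ be the pairing of $v$ with the increment indexed by $(j,l)$. The binary expansion of $t$ uses at most one interval from each level. By continuity and Cauchy–Schwarz,

$$|\langle\Gamma(t)-\Gamma(0),v\rangle|\le\sum_j\max_l|a_{jl}|\le\Big(\sum_j2^{-j/p}\Big)^{1/2}\Big(\sum_j2^{j/p}\sum_la_{jl}^2\Big)^{1/2}.$$

The last factor is the standard deviation of $\langle\mathsf{Sk}(\Gamma),v\rangle$. □

Now work under the hypotheses of Lemma 5.3. Write $c=c(x)$, $w=T/K$ and $u=\eta c/3$. The parameter choices and $K\ge B$ give

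$$w(MK)^{1/q}\Big(\sigma+\frac\varsigma c\Big)=\frac{\eta^{-4}(\sigma+\varsigma/c)}{D(MK)^{1/p}}\le\eta^8.\tag{14}$$

Let $\xi_j$ be the noise in the gradient that (6) uses at $y_j$. Define

$$X_j=w\langle\xi_j,x^\star\rangle,\qquad A_{\rm noise}=\max_k\Big|\sum_{j\le k}X_j\Big|,\qquad V=w^2\sum_{j,l}\langle g'_{jl}-g''_{jl},x^\star\rangle^2.$$

**Lemma C.1** (Harmful noise enters the sketch). *We have $\mathbb P(A_{\rm noise}>u,\ V<u^2)\le14\eta$.*

*Proof.* Let $\beta_j$ and $v_j$ be the mean and variance of $\mathrm{clip}_uX_j$, given the past and $y_j$. Both are functions of $y_j$. By (8) and (14),

$$\sum_j|\beta_j|\le uMK(w\varsigma/u)^q\le u(3\eta^7)^q\le\eta u.$$

Let $W=\sum_jv_j$. We split according to its size.

*The event $W\le\eta u^2$.* The indicators $I_j=\mathbf 1\{\sum_{i\le j}v_i\le\eta u^2\}$ are predictable, and all equal one on this event. Using $\beta_j^2\le u|\beta_j|$,

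$$\mathbb P(\exists j:I_j=1,\ |X_j|\ge u)\le u^{-2}\,\mathbb E\sum_jI_j(v_j+\beta_j^2)\le2\eta.$$

By Doob's inequality, the martingale $\sum_{j\le k}I_j(\mathrm{clip}_uX_j-\beta_j)$ leaves $[-u/2,u/2]$ with probability at most $4\eta$. Outside these two exceptions, $A_{\rm noise}\le u/2+\eta u\le u$.

*The event $W>\eta u^2$.* Condition on all the blocks. Let $X'_{jl},X''_{jl}$ be the copies of $X_j$ formed from the extra gradients, and put

$$Y=\sum_{j,l}\big(\mathrm{clip}_uX'_{jl}-\mathrm{clip}_uX''_{jl}\big)^2\le V.$$

The summands are independent and lie in $[0,4u^2]$. Thus $\mathbb EY=2PW$ and $\mathrm{Var}\,Y\le8u^2PW$. Since $PW\ge u^2/\eta$, Chebyshev's inequality gives

$$\mathbb P(V<u^2)\le\mathbb P(Y\le PW)\le8u^2/(PW)\le8\eta.\qquad\square$$

### C.3 HALVING OR AMPLIFYING

*Proof of Lemma 5.3.*

**Step 1: the sketch has small norm.** We have $r\le\eta^{16}$, $r/\alpha=\eta^{-8}/D$ and $r^2/(T\alpha)=\eta^{-12}$. Since $1/\kappa\le p$, Lemma 5.1 applies to each block. Telescoping over blocks gives

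$$\mathbb E\,\mathrm{length}(\Gamma_0)=\sum_b\mathbb E\|e_b\|_*\le\frac Tr(D+3M\alpha)=4\eta^4.$$

For $b\ge1$, (5) and (12) give $\mathrm{length}(\Gamma_b)\le pr(4+2\sum_kt_k)$, whose $q$th moment is at most $Cr^q$. Apply Lemma 5.2 and (11) conditionally on the blocks:

$$\mathbb E\Big\|\sum_{b=1}^M\mathsf{Sk}(\Gamma_b)\Big\|_*\le CM^{1/q}r=C\eta^{-8}M^{-1/p}\le C\eta^4.$$

By (11) and (14), the gradient differences in (9) contribute at most $2\sigma w(PMK)^{1/q}\le C\eta^6$. The last term of (9) contributes at most $\eta^4$. Hence $\mathbb E\|S\|_*\le C\eta^4$, and

$$\mathbb P(\|S\|_*>\eta^3)\le C\eta.\tag{15}$$

**Step 2: small errors along $x^\star$ give (a).** Define

$$A_{\rm path}=\max_{0\le b\le M}\max_t|\langle\Gamma_b(t)-\Gamma_b(0),x^\star\rangle|.$$

Let $\mathcal E$ be the event that $A_{\rm path}\le u$, $A_{\rm noise}\le u$ and $|c(x^{\rm end})|\le\eta^{-3}c$. Write $x_{(b)}$ for the iterate after $b$ blocks. Summing (7) and pairing with $x^\star$ gives

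$$c(x_{(b)})=c-w\sum_{j\le bK}\langle\nabla f(y_j),x^\star\rangle-\sum_{j\le bK}X_j+\sum_{i\le b}\langle e_i,x^\star\rangle.\tag{16}$$

On $\mathcal E$, every query satisfies $c(y_j)\ge(1-\eta)c$. To see this, suppose it holds in the first $b$ blocks. Assumption 3.2 makes the gradient contribution to (16) nonnegative, so $c(x_{(b)})\ge c-2u$. Queries in block $b+1$ then have alignment at least $c-3u=(1-\eta)c$, which completes the induction.

Let $\bar\Delta$ be the average gap of the query points. With $b=M$, (16) and Assumption 3.2 give

$$\eta^{-3}c\ge c(x^{\rm end})\ge(1-\eta)c\,MT\,\bar\Delta.$$

Since $MT=\eta^{-4}/D$, we get $\bar\Delta\le2\eta D$. By Markov's inequality for the choice of $x'$, the probability that $\mathcal E$ holds and (a) fails is at most $4\eta$.

**Step 3: otherwise the sketch gives (b).** Given all oracle answers and iterates, $\langle S,x^\star\rangle$ is a centered Gaussian. By Lemma 5.2, its variance is at least

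$$A_{\rm path}^2/C+V+\eta^8c(x^{\rm end})^2.$$

Outside $\mathcal E$ and the exceptional event of Lemma C.1, this is at least $\eta^2c^2/C$. The Gaussian density bound then gives $|\langle S,x^\star\rangle|>\eta^2c$, except with conditional probability $C\eta$. Together with (15), this yields (b). The exceptional probabilities in the three steps sum to at most $C_1\eta$. □

### C.4 ACCELERATION

*Proof of Theorem 5.4.*

**One round.** Let a round start at $x$, and suppose $a:=|c(x)|\ge c_0/4$. Consider the sequence of stages started from the sign with positive alignment. Its initial gap satisfies

$$\Delta\le4L\le4B^2\epsilon\le2^{j_*}\epsilon.$$

As long as alternative (a) occurs, stage $j$ starts with gap at most $2^j\epsilon$ and alignment at least $(1-2\eta_0)a\ge a/2\ge c_0/8$. Its budget $2^{-j/2}B$ meets the requirement of Lemma 5.3, because $1/\kappa\ge\frac12$ and $p\ge\frac12$.

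Define

$$a^\sharp=\max\Big\{a,\ \max_{j,\pm}\frac{|\langle S_j^\pm,x^\star\rangle|}{j^2\|S_j^\pm\|_*}\Big\}.$$

Call the round *good* if one of its candidates has gap at most $\epsilon$. Apply Lemma 5.3 up to the first occurrence of (b). With probability at least $1-2C_1\eta_0$, either the round is good or $a^\sharp\ge a/(2\eta_0)$.

Let $a^+$ be the absolute alignment of the next start. We have $\|\theta\|_*\le1+\pi^2/3\le5$. Condition on the stages and on all uniform variables except the one whose term attains $a^\sharp$. This shows that $\mathbb P(a^+\le ta^\sharp\mid\text{stages})\le5t$. Therefore

$$\mathbb E\big[(a^+)^{-1/2}\mid\text{stages}\big]\le2\sqrt5\,(a^\sharp)^{-1/2}.$$

Since $a^\sharp\ge a$ always holds, the choice of $\eta_0$ gives

$$\mathbb E\big[\mathbf 1\{\text{not good}\}(a^+)^{-1/2}\big]\le2\sqrt5\big(2C_1\eta_0+\sqrt{2\eta_0}\big)a^{-1/2}\le\tfrac12a^{-1/2}.\tag{17}$$

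**Many rounds.** Let $a_l$ be the absolute alignment at the start of round $l\ge0$. Let $l_*$ be the first index with $a_l<c_0/4$. By (17),

$$Y_l=2^{l\wedge l_*}\,a_{l\wedge l_*}^{-1/2}\,\mathbf 1\{\text{no round before }l\wedge l_*\text{ is good}\}$$

is a nonnegative supermartingale with $Y_0\le c_0^{-1/2}$.

Let $R=\lceil\log_2(2/c_0)\rceil$, and suppose none of the $R$ rounds is good. Then $Y_R\ge2c_0^{-1/2}$. Indeed, if $l_*\le R$ this follows from $a_{l_*}<c_0/4$, and otherwise from $a_R\le1$. By Markov's inequality, this event has probability at most $\frac12$. The independent repetitions reduce it to $\delta/2$.

For $j\le j_*$ we have $1\le4B2^{-j/2}$. One round therefore costs at most

$$C\sum_{j\le j_*}j^{50p}(1+2^{-j/2}B)=O_p(B)$$

gradients. This proves (i).

**Selection.** Duplicate candidates until their number $Q$ is a power of two, and run a knockout tournament. At level $l\ge1$, estimate the value of each survivor to accuracy $\epsilon/(4l^2)$ with failure probability $\delta2^{-l-2}$. The smaller estimate wins each match.

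By von Bahr & Esseen (1965), the mean of $k$ samples has $q$th central moment at most $2\sigma^qk^{1-q}$. So $k=\lceil Cl^{2p}B\rceil$ samples give the required accuracy with probability at least $\frac34$. The median of $O(l+\log\frac2\delta)$ such means gives the required confidence.

At each level, consider only the match containing a best survivor. If its two estimates are accurate, the best surviving value increases by at most $\epsilon/(2l^2)$. The total increase is thus at most $\epsilon$, with probability at least $1-\delta/2$. The cost is

$$C\sum_lQ2^{-l}l^{2p}\big(l+\log\tfrac2\delta\big)B=O_p\big(QB\log\tfrac2\delta\big).$$

This proves (ii). Taking $B\asymp_{p,\delta}n/\Lambda$ and solving for $\epsilon$ gives the stated rate. □

*Proof of Remark 5.6.* For even $f$, Assumption 3.2 also holds with $-x^\star$. So the one-round argument always applies to the "$+$" sequence. Since $\varsigma=0$, it needs no lower bound on $a>0$.

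The bound $\mathbb P(a^+\le ta^\sharp\mid\text{stages})\le5t$ gives $\mathbb E\log(a^+/a^\sharp)\ge-3$. Summing over rounds and using $a_R\le1$,

$$\log\frac1{2\eta_0}\sum_{l<R}\mathbb P\Big(a_l^\sharp\ge\frac{a_l}{2\eta_0}\Big)\le\log\frac1{c_0}+3R\le4R.$$

A random round thus fails with probability at most $2C_1\eta_0+4/\log(1/(2\eta_0))$. This is at most $0.1$ for small $\eta_0$. □

## D LOWER BOUND FOR SKEWED NOISE

*Proof of Proposition 6.1.* Draw $v$ uniformly from $\mathcal S$, and set

$$f_v(x)=-4\epsilon\langle x,v\rangle^2/\|x\|^2.$$

Here $x^\star=v$, $c(x)=\langle x,v\rangle$ and $\Delta=4\epsilon(1-c^2)$ on $\mathcal S$. Example 3.1 and Appendix A give the assumptions on $f_v$, with $L=O(\epsilon)$. Both $|f_v|$ and $\|\nabla f_v\|$ are at most $8\epsilon|c|$ on $\mathcal S$.

Let $\pi(x)=\min\{1,(16\epsilon|c(x)|/\sigma)^p\}$. The oracle returns $(f_v(x),\nabla f_v(x))/\pi(x)$ with probability $\pi(x)$, and zero otherwise. It is unbiased, and it is exact when $\pi\in\{0,1\}$. In the remaining case, both $q$th central moments are at most

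$$2\pi^{1-q}(8\epsilon|c|)^q=2^{1-q}\sigma^q\le\sigma^q.$$

Fix the algorithm's random seed, and consider the queries and output it produces when every answer is zero. These do not depend on $v$. For a fixed unit vector $x$, the standard spherical moment bound gives $\mathbb E|\langle x,v\rangle|^p\le(p/d)^{p/2}$. The true run of $n$ calls therefore departs from the all-zero run with probability at most

$$n\big(16\epsilon\sqrt{p/d}/\sigma\big)^p\le\tfrac14.$$

The all-zero output has gap at most $\epsilon$ only if $c^2\ge\frac34$. This has probability at most $4/(3d)\le\frac14$. The algorithm thus fails with probability at least $\frac12$ on average over $v$, and hence for some $v$. □
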